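\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,xspace}
\usepackage[round]{natbib}

\newcommand\SEARCH{\textnormal{\textsc{Search}}\xspace}
\newcommand\LABEL{\textnormal{\textsc{Label}}\xspace}
\newcommand\Larch{\textnormal{\textsc{Larch}}\xspace}
\DeclareMathOperator{\Dis}{Dis}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Short Proof that Search Improves Label}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beygelzimer, Hsu, Langford, and Zhang showed that a \SEARCH oracle for
counterexamples can exponentially reduce the number of \LABEL queries in active
learning. We give a short proof of their main theorem, for their algorithm and
with a slightly better label bound. The proof counts queries using one
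$\epsilon$-net property of the unlabeled data, so it needs no separate analysis
of learning with a misspecified class. We also derive their agnostic bounds
from a simpler algorithm with a single elimination rule.
\end{abstract}

\section{Introduction}

A learner that can only ask for labels does badly when one class is rare. To
learn an interval in $[0,1]$ to error $\epsilon$, it may spend
$\Omega(1/\epsilon)$ \LABEL queries before it sees a positive point
\citep{D05}. \citet{BHLZ16}, henceforth BHLZ, proposed a second oracle,
\SEARCH, which is shown a set of classifiers and returns an example that all of
them get wrong. Their algorithm \Larch uses such examples to climb a sequence
of nested classes. Their main result (Theorem~1 of that paper) bounds its cost
by the disagreement coefficients of the classes \emph{after} the examples have
been imposed as constraints. For intervals under the uniform distribution, this
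replaces $1/\epsilon$ by a power of $\log(1/\epsilon)$.

Where is the work in proving this? Until \Larch reaches the right class, its
version space excludes the target and may be unanimously wrong. BHLZ therefore
develop a separate analysis of the label-querying subroutine CAL. For each
batch of points they introduce a surrogate labeled distribution, bound errors
under it, convert these to distances, and apply Bernstein's inequality. The
resulting events are chained by induction, and the costs are summed over
batches and then over calls.

Can that analysis be avoided? It can, if we look at the points and ignore their
labels. Once a point has been processed, the surviving hypotheses agree on it:
either they already did, or its label was requested. Hypotheses that agree on
$s$ consecutive random points are within distance about $d/s$, where $d$ is the
VC dimension. The query probabilities are therefore controlled by a harmonic
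sum, whether or not the agreed labels are right. Those labels matter only at
the end, when the last \SEARCH query certifies them all at once.

\paragraph{Related work.}
The closest work is BHLZ, whose proof is the only earlier one we know. We keep
their count of iterations and their observation that an unsuccessful \SEARCH
certifies the region of agreement. Our probabilistic tools are classical. The
$\epsilon$-net theorem comes from \citet{VC71}, \citet{HW87}, and
\citet{BEHW89}, and \citet{HY15} apply it to pairwise disagreement sets in
active learning. CAL is due to \citet{CAL94}. When the class contains the
target, it is standard to treat every point CAL has seen as labeled and to sum
query probabilities along the stream \citep[see][]{H14}. Our contribution is to
show that, with agreement in place of correctness, this kind of argument covers
an entire run of \Larch.

The agnostic algorithm simplifies \textsc{A-Larch} of BHLZ and keeps its
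alternation of verification and sampling and its penalized estimate of the
optimal error. The fact that inferred labels can only favor the best hypothesis
is used there and in earlier work \citep{DHM07,Hsu10}.

\paragraph{Organization.}
Section~\ref{sec:defs} fixes notation, and Section~\ref{sec:oracles} records
three deterministic facts. Section~\ref{sec:realizable} proves the main
theorem. Section~\ref{sec:agnostic} treats noisy labels. The standard
probability bounds are derived in Appendix~\ref{sec:facts}.

\section{Definitions and Setting}
\label{sec:defs}

Examples are drawn independently from a distribution $D$ on
$\mathcal X\times\{-1,+1\}$ with marginal $P$ on $\mathcal X$. The learner
reads the stream $x_1,x_2,\dotsc$ in order, and \LABEL reveals the label of a
point on request. We write $\err(h)$ for the error of $h$ under $D$, and
$\err(h,T)$ for its error on a sample or distribution $T$. We make the usual
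measurability assumptions.

The classes $H_0\subseteq H_1\subseteq\dotsb$ have finite VC dimensions $d_k$.
The hypothesis $h^*\in H_{k^*}$ minimizes the error over $\bigcup_kH_k$, and
$d:=\max\{1,d_{k^*}\}$. For a set $V$ of hypotheses, $V(S)$ consists of the
members consistent with the labeled examples $S$. The call $\SEARCH(V)$ returns
an example $(x,h^*(x))$ misclassified by all of $V$ if one exists, and $\bot$
otherwise. Its choice may depend arbitrarily on the past, but not on examples
yet to be drawn.

Let $\Dis(V)$ be the set of points where two members of $V$ differ. Distances,
diameters, and the closed balls $B_V(h,r)\subseteq V$ refer to the pseudometric
$P(h\ne h')$. The disagreement coefficient \citep{H07} is
\[
  \theta_V(r_0):=\sup_{h\in V,\ r\ge r_0}\frac{P(\Dis(B_V(h,r)))}{r},
  \qquad \theta_\emptyset:=0 .
\]
As in BHLZ, $\tilde O$ suppresses polylogarithmic factors in $1/\delta$ and in
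the displayed quantities. Inside $\tilde O$, the factors $k^*$, $d_{k^*}$,
$\theta$, and all logarithms are read as at least $1$.

\section{What the Two Oracles Certify}
\label{sec:oracles}

None of the following facts requires $h^*\in V$.

\begin{proposition}\label{prop}
Let $V$ be any set of hypotheses.
\begin{enumerate}
\item[(a)] If $T$ assigns a label to every point of $U\cap\Dis(V)$, then the
members of $V(T)$ agree with each other on all of $U$.
\item[(b)] If $\SEARCH(V)=\bot$, then $V\neq\emptyset$, and its members agree
with $h^*$ wherever they all agree with each other.
\item[(c)] If $V\subseteq W$ and $r\ge\max\{r_0,\diam V\}$, then
$P(\Dis(V))\le\theta_W(r_0)\,r$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) At each point of $U$, either $V$ is already unanimous or $T$ fixes the
value. (b) Otherwise there would be a counterexample to return. (c) For any
$h\in V$ we have $V\subseteq B_W(h,r)$.
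\end{proof}

\section{Realizable Case}
\label{sec:realizable}

Throughout this section $\err(h^*)=0$, so almost surely all labels agree with
$h^*$.

\subsection{\Larch and Its Guarantee}

Here is the algorithm of BHLZ, with its call to CAL and that call's confidence
parameter written out.

\paragraph{Algorithm 1 (\Larch).}
Given $\epsilon,\delta\in(0,1)$, start with $S=\emptyset$ and $k=\ell=0$. For
$i=1,2,\dotsc$:
\begin{enumerate}
\item Call $\SEARCH(H_k(S))$.
  \begin{itemize}
  \item If it returns an example, add it to $S$ and reset $k$ to the least
  index with $H_k(S)\ne\emptyset$.
  \item If it returns $\bot$ and $2^{-\ell}>\epsilon$, increase $\ell$ by one.
  \item If it returns $\bot$ and $2^{-\ell}\le\epsilon$, halt and output any
  member of $H_k(S)$.
  \end{itemize}
\item (CAL) For $j=1,2,\dotsc$, draw a batch of $m=2^j$ points, query \LABEL on
those in $\Dis(H_k(S))$, and then add the answers to $S$. Leave this inner loop
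if $H_k(S)=\emptyset$ or
\begin{equation}\label{eq:stop}
  d_k\ln(em^2)+\ln\frac{4\,i(i+1)\,j(j+1)}{\delta}\ \le\ 2^{-\ell}m .
\end{equation}
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $S_{[k]}$ be the value of $S$ when the index first becomes at least $k$,
and let $\theta$ be the maximum of $\theta_{H_k(S_{[k]})}(\epsilon)$ over those
$k\le k^*$ for which this happens. With probability at least $1-\delta$, \Larch
outputs a hypothesis of error at most $\epsilon$ using
\begin{itemize}
\item at most $R:=k^*+\lceil\log_2(1/\epsilon)\rceil+1$ iterations and \SEARCH
queries,
\item $\tilde O(k^*d_{k^*}/\epsilon)$ unlabeled points, and
\item $\tilde O\bigl(k^*\,\theta\,d_{k^*}\log^2(1/\epsilon)\bigr)$ \LABEL
queries.
\end{itemize}
\end{theorem}

This is Theorem~1 of BHLZ with two changes. The leading factor of the label
bound improves from $k^*+\log(1/\epsilon)$ to $k^*$. Also, they write
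$k^*+\log_2(1/\epsilon)$ for $R$, omitting the rounding and the final query.
That correction is necessary: for $k^*=0$, \Larch makes exactly
$\lceil\log_2(1/\epsilon)\rceil+1$ \SEARCH queries.

\paragraph{Union-of-intervals example.}
For unions of at most $k$ intervals under the uniform distribution on $[0,1]$,
we have $d_k=2k$, and BHLZ compute $\theta\le4k^*$. The label bound becomes
$\tilde O((k^*)^3\log^2(1/\epsilon))$.

\subsection{Proof of Theorem~\ref{thm:main}}

We use the $\epsilon$-net theorem and a Chernoff bound in the following forms.
Each is proved in a few lines in Appendix~\ref{sec:facts}.

\begin{lemma}\label{lem:net}
Suppose a family of sets has at most $(N+1)^v$ traces on any $N$ points, for
every $N$. For $m\ge2$ and $r>0$, the probability that $m$ independent draws
from $P$ all miss some member of mass greater than $r$ is at most
$6(em^2)^ve^{-rm}$.
\end{lemma}

\begin{lemma}\label{lem:count}
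Let $Z_1,\dots,Z_n\in\{0,1\}$ be adapted to a filtration, and let $p_t$ be the
conditional mean of $Z_t$ given the past. With probability at least $1-\eta$,
$\sum_tZ_t\le2\sum_tp_t+2\ln(1/\eta)$.
\end{lemma}

A class of VC dimension $v$ labels $N$ points in at most $(N+1)^v$ ways
\citep{S72}. So Lemma~\ref{lem:net} applies with $v=d_k$ to the sets
$\{h\ne h^*\}$ for $h\in H_k$, and with $v=2d$ to the sets $\{h\ne h'\}$ for
$h,h'\in H_{k^*}$.

\paragraph{Iterations and unlabeled points.}
Since $h^*$ is consistent with $S$, we always have $k\le k^*$. We also have
$2^{-\ell}>\epsilon/2$, that is, $\ell\le\lceil\log_2(1/\epsilon)\rceil$. A
counterexample empties $H_k(S)$, so every iteration but the last increases $k$
or $\ell$. Hence there are at most $R$ iterations.

Put $M:=\frac4\epsilon\bigl(4d\ln\frac{16d}\epsilon+\ln\frac{8R^2}\delta\bigr)$.
Using $j(j+1)\le m^2$, and then $1+\ln z\le z$ at $z=\epsilon m/(16d)$, the
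left side of~\eqref{eq:stop} is at most
\[
  4d(1+\ln m)+\ln(8R^2/\delta)\ \le\ \epsilon(m+M)/4 .
\]
Thus~\eqref{eq:stop} holds once $m\ge M$. Each iteration draws at most $4M$
points, and the whole run draws at most
$n:=\lceil4RM\rceil=\tilde O(k^*d/\epsilon)$.

\paragraph{Error.}
Condition on the history up to the start of Step~2 in iteration $i$. This fixes
$k$, $\ell$, the first $j$ satisfying~\eqref{eq:stop}, and the $m$ fresh stream
positions that batch $j$ would occupy. Call iteration $i$ \emph{bad} if some
$h\in H_k$ with $\err(h)>2^{-\ell}$ agrees with $h^*$ at all those positions.
By Lemma~\ref{lem:net} and~\eqref{eq:stop}, this has probability at most
$6\delta/(8i(i+1))$. So with probability at least $1-3\delta/4$ no iteration is
bad.

\Larch cannot halt in its first iteration, as $\epsilon<1$. When it does halt,
$H_k(S)$ is nonempty, so the preceding Step~2 ended through~\eqref{eq:stop},
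with the same $k$ and $\ell$. By Proposition~\ref{prop}(a) and~(b), the output
agrees with $h^*$ on the entire last batch. If no iteration is bad, its error
is at most $2^{-\ell}\le\epsilon$.

\paragraph{Labels.}
Put $\Lambda:=2d\ln(en^2)+\ln(48n^2/\delta)$. Apply Lemma~\ref{lem:net} to each
of the at most $n^2$ blocks of consecutive points in $x_1,\dots,x_n$. With
probability at least $1-\delta/8$,
\begin{equation}\label{eq:blocks}
  \text{any two members of $H_{k^*}$ that agree on a block of length $s\ge2$
  are within distance $\Lambda/s$.}
\end{equation}
This event involves neither the labels nor the algorithm.

Split the run into at most $k^*+1$ \emph{phases} on which $k$ is constant.
Within a phase, the version space $V=H_k(S)$ only shrinks and is contained in
$H_k(S_{[k]})$. Consider the $t$-th point of a phase, and let $s$ be the number
of points in the phase's completed batches. A batch of size $2^j$ follows
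$2^j-2$ points of the same iteration, so $t\le2s+2$. By
Proposition~\ref{prop}(a), the members of $V$ agree on those $s$ consecutive
points. If $s\ge2$, then~\eqref{eq:blocks} gives $\diam V\le3\Lambda/t$.
Otherwise $s=0$ and $t\le2$, and the same bound is trivial. By
Proposition~\ref{prop}(c), the conditional probability of querying this point
is
\[
  P(\Dis(V))\ \le\ \theta\,(\epsilon+3\Lambda/t).
\]
Sum over $t$ and over phases, and apply Lemma~\ref{lem:count} with
$\eta=\delta/8$ to the query indicators, set to zero after halting. The number
of \LABEL queries is at most
\[
  2\theta\bigl(\epsilon n+3(k^*+1)\Lambda(1+\ln n)\bigr)+2\ln(8/\delta).
\]
The lemma allows random $p_t$, so it does not matter that $\theta$ depends on
the run. Finally, $\epsilon n=O(R\Lambda)$ and $R=O((k^*+1)\ln n)$, so the
first term is
$O((k^*+1)\theta\Lambda\ln n)=\tilde O(k^*\theta d\log^2(1/\epsilon))$. The
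three failure probabilities add up to $\delta$. \qed

\section{Non-Realizable Case}
\label{sec:agnostic}

Now let $\nu:=\err(h^*)$ be arbitrary. \textsc{A-Larch} has separate rules for
rejecting a class, pruning within it, and moving to the next. One rule suffices
if we keep a single candidate set across all classes and compare \emph{square
roots} of errors. On that scale, the width of the VC confidence interval does
not depend on the unknown error.

\begin{lemma}\label{lem:sqrt}
Let $T$ consist of $m$ independent draws from a labeled distribution $D'$. With
probability at least $1-\eta$, every $h$ in a given class of VC dimension $v$
satisfies
\[
  \Bigl|\sqrt{\err(h,T)}-\sqrt{\err(h,D')}\Bigr|
  \ \le\ 2\sqrt{\bigl(v\ln(2m+1)+\ln(8/\eta)\bigr)/m}.
\]
\end{lemma}

Accordingly, define
\[
  \Gamma_{i,k}:=4d_k\ln(2^{i+1}+1)+4\ln\frac{16\,i(i+1)(k+1)(k+2)}{\delta},
\]
and let $r_i(h):=\sqrt{\Gamma_{i,k}/2^i}$ for the least $k$ with $h\in H_k$.

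\paragraph{Algorithm 2.}
The inputs are $\delta$ and a number of rounds $I$, which plays the role of the
unlabeled budget of \textsc{A-Larch}. Start with $G=\bigcup_kH_k$. At all
times, $k$ denotes the least index for which $V:=G\cap H_k$ is nonempty; the
algorithm fails if there is none. For $i=1,\dots,I$:
\begin{enumerate}
\item While $\SEARCH(V)$ returns an example, delete from $G$ every hypothesis
that misclassifies it.
\item Set $V_i:=V$ and draw $2^i$ points. Label those in $\Dis(V_i)$ using
\LABEL, and the rest by the common prediction of $V_i$. Call this sample $T_i$.
\item Set $u_i:=\inf_{g\in G}\bigl(\sqrt{\err(g,T_i)}+r_i(g)\bigr)$. Delete
from $G$ every $h$ with $\sqrt{\err(h,T_i)}-r_i(h)>u_i$.
\end{enumerate}
Output any member of $V$.

\begin{theorem}\label{thm:agnostic}
Fix $\epsilon,\delta\in(0,1)$. Let $I$ be the least positive integer with
$2^I\ge256\,\Gamma_{I,k^*}(\nu+\epsilon)/\epsilon^2$, and put
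$\Gamma:=\Gamma_{I,k^*}$. Let $\theta$ be the maximum of
$\theta_{V_i}(2\nu+2\epsilon)$ over the rounds $i$ in which Step~2 uses a value
of $k$ for the first time. With probability at least $1-\delta$, Algorithm~2
outputs a hypothesis of error at most $\nu+\epsilon$ using at most $k^*+I$
\SEARCH queries, $O(\Gamma(\nu+\epsilon)/\epsilon^2)$ unlabeled points, and
\[
  O\bigl(\theta\,\Gamma\,(I+\nu^2/\epsilon^2)+\ln(2/\delta)\bigr)
\]
\LABEL queries.
\end{theorem}

Here $I=O\bigl(\ln\frac{2d}\epsilon+\ln\ln\frac{k^*+3}\delta\bigr)$ and
$\Gamma=O\bigl(dI+\ln\frac{k^*+2}\delta\bigr)$. In $\tilde O$ notation these
are the bounds of Theorem~3 of BHLZ. (The cross term $I\ln(k^*/\delta)$ also
occurs in their proof and is absorbed in the same way.) Their appendix states
that theorem using the coefficient of $H_k(S)$, where $S$ holds the \SEARCH
examples. That form follows too, since $V_i\subseteq H_k(S)$.

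\begin{proof}
Condition on the history before Step~2 of round $i$. By
Proposition~\ref{prop}(b), $T_i$ is an independent sample from the distribution
$D_i$ obtained from $D$ by replacing the label with $h^*(x)$ outside
$\Dis(V_i)$. Write $e_i(h):=\err(h,D_i)$. Whenever the replacement changes a
label, the loss of $h^*$ drops by one and no loss drops by more. Hence
\begin{equation}\label{eq:bias}
  e_i(h^*)\le\nu,\qquad
  e_i(h)-e_i(h^*)\ \ge\ \err(h)-\nu\ \ge\ 0
  \quad\text{for all }h\in\textstyle\bigcup_kH_k .
\end{equation}
By Lemma~\ref{lem:sqrt} and a union bound over $i$ and $k$, with probability at
least $1-\delta/2$ we have
$\bigl|\sqrt{\err(h,T_i)}-\sqrt{e_i(h)}\bigr|\le r_i(h)$ for every $h$ and
every sample drawn. Assume this, and put $\rho_i:=\sqrt{\Gamma_{i,k^*}/2^i}$.

By~\eqref{eq:bias}, $u_i\ge\sqrt{e_i(h^*)}$, so Step~3 never deletes $h^*$.
Neither does Step~1, and so $k\le k^*$ throughout. The index $k$ never
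decreases and each counterexample increases it, which gives at most $k^*+I$
\SEARCH queries.

Taking $g=h^*$ in the definition of $u_i$, every $h\in H_{k^*}$ that survives
round $i$ satisfies
\begin{equation}\label{eq:survive}
  \sqrt{e_i(h)}\ \le\ u_i+2\rho_i\ \le\ \sqrt{e_i(h^*)}+4\rho_i .
\end{equation}
Square this at $i=I$ and use~\eqref{eq:bias}. The output has excess error at
most $8\rho_I\sqrt\nu+16\rho_I^2\le\epsilon/2+\epsilon/16$.

Since $P(h\ne h')\le e_i(h)+e_i(h')$, inequality~\eqref{eq:survive} also gives
$\diam V_{i+1}\le4\nu+64\rho_i^2$. The set $V$ only shrinks while $k$ is fixed,
so by Proposition~\ref{prop}(c) the conditional query probabilities sum to at
most
\[
  2+\theta\sum_{i=1}^{I-1}2^{i+1}(4\nu+2\epsilon+64\rho_i^2)
  \ \le\ 2+\theta\bigl(2^{I+3}(\nu+\epsilon)+128\,I\,\Gamma\bigr).
\]
Minimality of $I$ gives $2^I\le512\,\Gamma(\nu+\epsilon)/\epsilon^2$. Fewer
than $2^{I+1}$ points are drawn, and Lemma~\ref{lem:count} with $\eta=\delta/2$
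gives the label bound.
\end{proof}

\paragraph{Halting without a budget.}
If $\nu=0$, replace Step~3 by deletion of every hypothesis that errs on $T_i$,
and then halt if $\Gamma_{i,k}\le\epsilon2^i$. Now $D_i=D$, the target
survives, and on the event above every survivor has $\err(h)\le r_i(h)^2$. So
the output has error at most $\epsilon$, the run ends by round $I$, and the
diameter bound and query counts still hold. This gives the bounds that BHLZ
state for their algorithm \textsc{Seabel} (their Theorem~2), with no knowledge
of $k^*$.

\section{Discussion}

The proof of Theorem~\ref{thm:main} gives each oracle one job. \LABEL makes the
version space unanimous on the points seen, which controls the cost. \SEARCH
certifies that the unanimous predictions are right, which controls the error.

Theorem~\ref{thm:main} concerns \Larch itself. Section~\ref{sec:agnostic}
obtains the bounds of \textsc{A-Larch} and \textsc{Seabel} with modified
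algorithms, and its disagreement coefficients refer to runs of those
algorithms. We have not treated the cost-amortized algorithm \textsc{AA-Larch}
or the question of computational efficiency.

\appendix

\section{Standard Probability Bounds}
\label{sec:facts}

None of the three lemmas is new. We prove Lemma~\ref{lem:net} because its
constants must match the stopping rule~\eqref{eq:stop}. The argument is
symmetrization with a large second sample, as in \citet{SAB93}.

\begin{proof}[Proof of Lemma~\ref{lem:net}]
We may assume $r<1$. Put $q:=\lfloor rm^2\rfloor$ and draw $m^2$ more points. A
binomial variable is at least the floor of its mean with probability at least
$1/2$ \citep{KB80}. So if the first $m$ points miss a set of mass greater than
$r$, then with conditional probability at least $1/2$ that set contains at
least $q$ of the others.

Now fix all $m^2+m$ points and order them uniformly at random. A given trace
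containing at least $q$ of them misses the first $m$ positions with probability
at most
\[
  \Bigl(\frac{m^2}{m^2+m}\Bigr)^q\ \le\ e^{-q/(m+1)}\ \le\ e^{1-rm},
\]
since $q\ge rm^2-1\ge(rm-1)(m+1)$. There are at most
$(m^2+m+1)^v\le(em^2)^v$ traces. A union bound and $2e<6$ finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
The conditional mean of $2^{Z_t}$ is $1+p_t\le e^{p_t}$, so
$\prod_t2^{Z_t}e^{-p_t}$ has mean at most $1$. By Markov's inequality, it is at
most $1/\eta$ with probability at least $1-\eta$. Take logarithms and use
$\ln2>1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sqrt}]
Write $a=\err(h,D')$ and $b=\err(h,T)$, and let $r$ be the claimed bound. The
relative VC inequalities \citep[Section~3, case $\alpha=2$]{CGM19}, with
Sauer's bound on the growth function, state that each of $a-b\le r\sqrt a$ and
$b-a\le r\sqrt b$ holds for all $h$ in the class with probability at least
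$1-\eta/2$. If $a>b$, then $\sqrt a-\sqrt b\le(a-b)/\sqrt a\le r$. The case
$b>a$ is symmetric.
\end{proof}

\end{document}
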